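\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\title{A Short Derivation of the Redundancy\\ of Binary Adaptive Block Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Reznik--Szpankowski
expansion for the average redundancy of adaptive block codes built on the
Krichevsky--Trofimov estimator, for binary memoryless sources with parameter
$0<p<1$. The proof differentiates one binomial sum with respect to its parameter.
A single binomial identity then gives both the main terms and the remainder.

The formula printed in~\cite{Reznik07} has the wrong sign in its last explicit
term. We prove the corrected formula, with an error bound that implies the one
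originally claimed, holds for all positive block and sample lengths, and shows
the dependence on~$p$.
\end{abstract}

\section{Introduction}
An encoder seldom knows the statistics of its input, but it usually has some
earlier output of the same source. An adaptive block coder uses this sample to
select a code for the next block. Reznik~\cite{Reznik07} showed that such a coder
can be implemented with a few kilobytes of tables, and that it compares well with
standard binary arithmetic coders on short sequences.

Since the blocks and samples in this application are short, the lower-order terms
of the redundancy matter. These terms are the subject of Theorem~1
of~\cite{Reznik07}, which extends a result of Reznik and
Szpankowski~\cite{ReznikSzpankowski03}. Its proof passes through Stirling's
series and the mean of the empirical entropy, and it relies on an expansion that
Flajolet~\cite{Flajolet99} obtained by singularity analysis.

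In this paper we derive the expansion from finite binomial sums and the series
for $\log(1+x)$ and $1/(1+x)$. No asymptotic result is quoted in the proof, and no
central moments of the binomial distribution are computed. The derivation also
shows that one sign in the printed formula has to be reversed.

Section~2 gives the definitions. In Section~3 we state the theorem and explain
the correction. In Section~4 we compare our argument with the other available
methods and identify the ideas that we borrow. The complete proof is in
Appendix~A.

\section{Background Information}
Let a memoryless source emit $1$ with probability $p$ and $0$ with probability
$q=1-p$, where $0<p<1$. A word $w$ of length $|w|=n$ with $k$ ones has
probability $\Pr(w)=p^kq^{n-k}$. The {\em entropy\/} of the source is
$H(p)=-p\log p-q\log q$. All logarithms are natural.

The {\em Krichevsky--Trofimov (KT) estimate\/}~\cite{KrichevskyTrofimov} of
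$\Pr(w)$, and its version conditioned on a {\em sample\/} $u$, are
\begin{equation}
P_{KT}(w)=\frac{\Gamma(k+1/2)\,\Gamma(n-k+1/2)}{\pi\,\Gamma(n+1)}\,,
\qquad
P_{KT}(w|u)=\frac{P_{KT}(u\,w)}{P_{KT}(u)}\,. \label{eq:kt}
\end{equation}

An {\em adaptive block code\/} assigns to each sample $u$ of length $t$ a uniquely
decodable binary code $\phi_u$ for words of length $n$. We measure its codewords
in nats, and write $\ell_u(w)=|\phi_u(w)|\log 2$. The {\em average redundancy
rate\/} of the code is
\begin{equation}
R(n,t,p)=\frac1n\sum_{|u|=t}\sum_{|w|=n}\Pr(u)\Pr(w)\,\ell_u(w)-H(p)\,.
\label{eq:R}
\end{equation}

In practice $\phi_u$ is a Huffman or Shannon code for the distribution
$P_{KT}(\cdot|u)$. The choice of construction affects (\ref{eq:R}) only through
\begin{equation}
\Delta(n,t,p)=\sum_{|u|=t}\sum_{|w|=n}\Pr(u)\Pr(w)
\left[\ell_u(w)+\log P_{KT}(w|u)\right]. \label{eq:Delta}
\end{equation}
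As in \cite[Theorem~1]{Reznik07}, this quantity is kept as a separate term, so we
need no further assumption on $\phi_u$.

\section{Redundancy of Adaptive Block Codes}
The leading term $\frac{1}{2n}\log\frac{t+n}{t}$ in the redundancy of the
conditional KT estimate is due to Krichevsky (see~\cite{KrichevskyTrofimov}). The
following is the refinement given in \cite[Theorem~1]{Reznik07}, with one sign
corrected and a sharper remainder.

\begin{theorem}
For all integers $n,t\geqslant1$, all $0<p<1$, and every adaptive block code, the
average redundancy rate in nats is
\begin{align}
R(n,t,p)=\frac1n\biggl\{&\frac12\log\frac{t+n}{t}+\Delta(n,t,p)
+\frac{1-4pq}{24\,pq}\,\frac{n}{t\,(t+n)} \nonumber\\
&+\frac{1-3pq}{24\,p^2q^2}\,\frac{(n+2t)\,n}{t^2\,(t+n)^2}
+O\left(\frac{n}{p^3q^3\,t^3\,(t+n)}\right)\biggr\}\,, \label{eq:thm}
\end{align}
where the implied constant is absolute.
\end{theorem}

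For fixed $p$ the remainder inside the braces is $O(1/t^3)$, uniformly in $n$.
This implies the bound $O(1/t^3+1/n^3)$ stated in~\cite{Reznik07}. To express the
rate in bits, divide the whole formula by $\log 2$.

\begin{remark}
In \cite{Reznik07} the term containing $1-3pq$ has a minus sign, and with that
sign the statement is false. Indeed, for fixed $p$ and $n=t$, the explicit terms
inside the braces of the two versions differ by
\begin{equation*}
\frac{1-3pq}{16\,p^2q^2\,t^2}\geqslant\frac{1}{4\,t^2}\,,
\end{equation*}
while both remainders are $O(1/t^3)$. The gap is in
\cite[Appendix~A.1]{Reznik07}. There the mean empirical entropy is evaluated with
error $O(1/n^3)$, and is then substituted into a formula whose error is given as
$O(1/n^4)$.
\end{remark}

We prove Theorem~1 in Appendix~A.

\section{Comparison with Other Derivations}
The chain rule writes the redundancy of the KT estimate as a sum of one-symbol
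redundancies $\rho_m$, where $m$ is the number of symbols already seen. This step
is standard. For example, Bondaschi and Gastpar~\cite{BondaschiGastpar} use it in
their study of the leading term for general add-$\beta$ estimators. The difficulty
in Theorem~1 is to evaluate $\rho_m$, a binomial average of logarithms, with error
$O(1/m^4)$.

Such averages can be treated by singularity analysis~\cite{Flajolet99}, by
depoissonization~\cite{JacquetSzpankowski}, or through integral representations
\cite{Knessl,MerhavSason}. The usual elementary method expands the logarithm about
the mean and inserts the central moments of the binomial distribution, see
\cite{Yu,AdellLekuonaYu,CichonGolebiewski}. At our precision this requires moments
up to the sixth, bounds on higher moments, and a remainder estimate that allows
for the singularity of the logarithm.

The closest result that we know is due to Komaki~\cite[Theorem~1]{Komaki}. He used
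moments up to the eighth to expand $\rho_m$ one order further, for all Dirichlet
priors on a finite alphabet, and checked the lengthy calculation by computer
algebra. For the binary KT estimate and fixed $p$, his formula gives
\begin{equation*}
\rho_m=\frac1{2m}+\left(\frac1{24pq}-\frac5{12}\right)\frac1{m^2}
+\left(\frac{1-2pq}{12p^2q^2}-\frac1{8pq}+\frac13\right)\frac1{m^3}
+O\left(\frac1{m^4}\right).
\end{equation*}
This agrees with (\ref{eq:rho_final}) below and confirms the sign in
(\ref{eq:thm}) independently. The corrected coefficients are thus implicit in
Komaki's work, and our contribution is the short proof.

We combine two known devices. The first is to differentiate a binomial average in
its parameter and integrate back from an endpoint. Adell, Lekuona, and
Yu~\cite[Lemma~3]{AdellLekuonaYu} do this for the divergence between binomial and
Poisson laws, and then continue with central moments. The second is expansion in
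inverse factorial powers, which was used for binomial inverse moments by
Stephan~\cite{Stephan}. It also appears in~\cite{Reznik07}, where it handles the
corrections to Flajolet's sum. A related idea is Grassberger's~\cite{Grassberger}
replacement of the logarithm by the digamma function, whose binomial average is
known almost exactly.

The two devices fit the KT estimate particularly well. Differentiation replaces
$\log(k+1/2)$ by
\begin{equation*}
k\log\frac{k+1/2}{k-1/2}=1+\frac1{12k^2}+O\left(\frac1{k^4}\right).
\end{equation*}
The expansion contains no logarithm and, by symmetry, no odd powers. Only the term
$1/(12k^2)$ is left to be averaged, and the identity that does this also bounds the
error.

\appendix
\section{Proof of Theorem 1}
All implied constants in this appendix are absolute. For $m\geqslant1$ and
$0<\theta\leqslant1$, let $K$ be the number of successes in $m$ independent trials
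with success probability $\theta$, and put
\begin{equation*}
L_m(\theta)=\E\log(K+1/2)\,.
\end{equation*}

If a word $v$ of length $m$ contains the symbol $a$ exactly $k$ times, then
(\ref{eq:kt}) gives
\begin{equation*}
\frac{P_{KT}(v\,a)}{P_{KT}(v)}=\frac{k+1/2}{m+1}\,.
\end{equation*}
The estimate $P_{KT}(w|u)$ is the product of these ratios over the $n$ symbols of
$w$. Each symbol is independent of those before it, so taking logarithms and
averaging turns (\ref{eq:R}) into
\begin{equation}
n\,R(n,t,p)=\Delta(n,t,p)+\sum_{m=t}^{t+n-1}\rho_m\,, \label{eq:chain}
\end{equation}
where
\begin{equation}
\rho_m=\log(m+1)-p\,L_m(p)-q\,L_m(q)-H(p)\,. \label{eq:rho}
\end{equation}

\subsection{Average redundancy of a single symbol}
For integers $k\geqslant0$ and $r\geqslant1$, let
\begin{equation*}
b_r(k)=\frac1{(k+1)(k+2)\cdots(k+r)}\,.
\end{equation*}
The identity $\binom mk b_r(k)=b_r(m)\binom{m+r}{k+r}$ gives
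\begin{equation}
\E\,b_r(K)=\frac{b_r(m)}{\theta^r}\,(1-\varepsilon_r)
\leqslant\frac1{(m\theta)^r}\,, \label{eq:identity}
\end{equation}
where $\varepsilon_r$ is the probability of fewer than $r$ successes in $m+r$
trials. For $r=2,3$ this event allows at most two successes in the first $m$
trials. Since $b_{4-r}$ is decreasing, Markov's inequality and (\ref{eq:identity})
show that
\begin{equation*}
\varepsilon_r\leqslant\Pr(K\leqslant2)
\leqslant\frac{\E\,b_{4-r}(K)}{b_{4-r}(2)}\leqslant\frac{12}{(m\theta)^{4-r}}\,.
\end{equation*}
Hence
\begin{equation}
\E\,b_r(K)=\frac{b_r(m)}{\theta^r}+O\left(\frac1{m^4\theta^4}\right),
\qquad r=2,3\,. \label{eq:average}
\end{equation}

We now differentiate the polynomial $L_m$. The probabilities
$\pi_k=\binom mk\theta^k(1-\theta)^{m-k}$, with $\pi_{m+1}=0$, satisfy
$\theta\,\pi_k'=k\,\pi_k-(k+1)\,\pi_{k+1}$. Therefore
\begin{equation}
\theta\,L_m'(\theta)=\E\,g(K)\,, \label{eq:derivative}
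\end{equation}
where $g(0)=0$ and, for $k\geqslant1$,
\begin{equation*}
g(k)=k\log\frac{1+1/(2k)}{1-1/(2k)}=1+\frac1{12k^2}+O(k^{-4})\,.
\end{equation*}
For $k\geqslant1$ we also have
\begin{equation}
b_2(k)=k^{-2}-3k^{-3}+O(k^{-4})\,,\qquad b_3(k)=k^{-3}+O(k^{-4})\,, \label{eq:b}
\end{equation}
and $k^{-4}\leqslant120\,b_4(k)$. It follows that
\begin{equation*}
g(k)=1+\frac{b_2(k)}{12}+\frac{b_3(k)}{4}+O\left(b_4(k)\right).
\end{equation*}
This also holds at $k=0$, because $b_4(0)>0$. We insert it into
(\ref{eq:derivative}), using (\ref{eq:average}) for $b_2$ and $b_3$, and
(\ref{eq:identity}) for $b_4$:
\begin{equation*}
L_m'(\theta)=\frac1\theta+\frac{b_2(m)}{12\,\theta^3}+\frac{b_3(m)}{4\,\theta^4}
+O\left(\frac1{m^4\theta^5}\right).
\end{equation*}

At $\theta=1$ we have $K=m$, so $L_m(1)=\log(m+1/2)$. Integration over
$[\theta,1]$ gives
\begin{align*}
\log(m+1/2)-L_m(\theta)={}&-\log\theta
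+\frac{b_2(m)}{24}\left(\frac1{\theta^2}-1\right)\\
&+\frac{b_3(m)}{12}\left(\frac1{\theta^3}-1\right)
+O\left(\frac1{m^4\theta^4}\right).
\end{align*}
Multiply this by $\theta$ and add the cases $\theta=p$ and $\theta=q$. The terms
$-\theta\log\theta$ cancel the entropy in (\ref{eq:rho}), and
$p^{-3}+q^{-3}\leqslant(pq)^{-3}$. We obtain
\begin{align}
\rho_m={}&\log\frac{m+1}{m+1/2}+\frac{b_2(m)}{24}\left(\frac1{pq}-1\right)
\nonumber\\
&+\frac{b_3(m)}{12}\left(\frac1{p^2}+\frac1{q^2}-1\right)
+O\left(\frac1{p^3q^3m^4}\right). \label{eq:rho_b}
\end{align}

\subsection{Summation over the block}
It remains to write (\ref{eq:rho_b}) in terms of differences that telescope. Put
\begin{align*}
\alpha_m&=\frac1m-\frac1{m+1}=m^{-2}-m^{-3}+O(m^{-4})\,,\\
\beta_m&=\frac1{m^2}-\frac1{(m+1)^2}=2\,m^{-3}+O(m^{-4})\,.
\end{align*}
By (\ref{eq:b}), we have $b_2(m)=\alpha_m-\beta_m+O(m^{-4})$ and
$b_3(m)=\beta_m/2+O(m^{-4})$. Also, $(m+1/2)^2=m\,(m+1)(1+\alpha_m/4)$, so
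\begin{equation*}
\log\frac{m+1}{m+1/2}=\frac12\log\frac{m+1}{m}-\frac{\alpha_m}{8}+O(m^{-4})\,.
\end{equation*}
After these substitutions in (\ref{eq:rho_b}), the coefficient of $\alpha_m$ is
$\frac1{24}\bigl(\frac1{pq}-1\bigr)-\frac18$, and that of $\beta_m$ is
$\frac1{24}\bigl(\frac1{p^2}+\frac1{q^2}-\frac1{pq}\bigr)$. Since
$p^2+q^2=1-2pq$, we get
\begin{equation}
\rho_m=\frac12\log\frac{m+1}{m}+\frac{1-4pq}{24\,pq}\,\alpha_m
+\frac{1-3pq}{24\,p^2q^2}\,\beta_m+O\left(\frac1{p^3q^3m^4}\right).
\label{eq:rho_final}
\end{equation}

Over $t\leqslant m<t+n$, the quantities $\log\frac{m+1}{m}$, $\alpha_m$, and
$\beta_m$ sum respectively to
\begin{equation*}
\log\frac{t+n}{t}\,,\qquad\frac{n}{t\,(t+n)}\,,\qquad
\frac{(n+2t)\,n}{t^2\,(t+n)^2}\,.
\end{equation*}
In the same range $m^{-4}\leqslant2\,\alpha_m/t^2$, so the sum of $m^{-4}$ is at
most $2n/\bigl(t^3(t+n)\bigr)$. Substituting (\ref{eq:rho_final}) into
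(\ref{eq:chain}) and dividing by $n$ proves (\ref{eq:thm}). \hfill$\square$

\end{document}
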